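# One Equilibrium Generically Determines Integer Costs in Inverse Linear–Quadratic Differential Games with State- and Control-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The costs consistent with one feedback Nash equilibrium of an infinite-horizon linear–quadratic (LQ) differential game typically form a cone of large dimension. This paper shows that the ambiguity generically disappears when the weights are rational. For all dimensions and noise matrices, and for almost all drift matrices, one equilibrium determines each player's rational weights up to scale. If the drift is randomly perturbed and the equilibrium is suitably bounded, lattice reduction recovers integer weights in polynomial time from polynomially many digits. We then find the accuracy that is needed. Consider a random noisy plant with $n$ states and at most $n$ inputs per player. For a player with $m_i\le n/2$ inputs and $p$ typical integer weights of size $H$, the threshold at bounded equilibria has the exact order $H^{-p/(nm_i)}$. Finally, for generic rational plants with at most $n$ inputs per player, one exact equilibrium determines almost all integer costs up to scale and potential shaping.

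**Keywords:** Inverse Stochastic Differential Games; Identifiability; Lattice Reduction; Diophantine Approximation.

## 1 Introduction

Inverse differential games infer the objectives of interacting decision-makers from their behavior. An important application is human–machine interaction, where motor noise grows with the control signal [1]. An identified cost is useful there if it predicts the response to a new partner or a new plant. This requires the true cost, and a cost that only reproduces the data may fail.

In the infinite-horizon LQ setting, one equilibrium does not determine real weights. This has been understood for a single player since Kalman [2]. The consistent weights were described for deterministic games in [3] and for descriptor games in [4]. Günther, Handwerker, Thömmes, Varga and Hohmann [5] recently described them for games with state- and control-dependent noise. For each player they are the admissible points in the kernel of a matrix with fewer rows than columns, and [5] regards the resulting ambiguity as inherent.

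Known identifiability results use richer data, such as time-varying gains on a finite horizon [6], [7] or behavior in several environments [8], or they take the control weight as known [9]. Other work bounds the effect of identification errors on transfer to new dynamics [10]. All of these treat the weights as arbitrary real numbers.

Weights chosen by a designer, however, are usually short decimals, and so become small integers after scaling. Discreteness is known to compensate for missing equations in subset sum problems [11], [12] and in linear regression [13], and we take the idea of using lattice reduction from these works. Their analysis needs a random design matrix that is independent of the unknown. Here the matrix is built from the equilibrium. It therefore depends on the unknown weights, through coupled Riccati equations that may have several solutions. To our knowledge, discreteness has not been used for inverse LQ problems. This paper makes three contributions:

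- Show that, for almost all drift matrices, one equilibrium determines all rational weights up to one factor per player. For randomly perturbed drift and bounded equilibria, give a polynomial-time recovery algorithm (Theorem 1).
- Determine the necessary and sufficient accuracy up to a constant factor, for typical integer weights, random noisy plants and bounded equilibria, under restrictions on the numbers of inputs (Theorem 2).
- Show that identification up to scale and shaping persists for generic rational plants and almost all integer costs, if no player has more inputs than there are states (Theorem 3).

## 2 Problem Formulation

Player $i\in\mathcal I=\{1,\dots,N\}$ controls $u_i\in\mathbb R^{m_i}$ in the system
$$dx=(Ax+Bu)\,dt+(Cx+Du)\,d\omega,\qquad x\in\mathbb R^n .$$
Here $u$ stacks the controls, $m=\sum_j m_j$, $B=[B_1\cdots B_N]$, $D=[D_1\cdots D_N]$, and $\omega$ is a scalar Wiener process. We call $(A,B,C,D)$ the *plant*. For $u=-Kx$, with row blocks $K_j$, put
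$$F=A-BK,\qquad G=C-DK,\qquad \mathcal L(P)=F^\top P+PF+G^\top PG .$$
The operator $\mathcal L$ acts on the space $\mathbb S^n$ of symmetric matrices, of dimension $\bar n=n(n+1)/2$. If the closed loop is mean-square stable, then $\mathcal L$ is invertible and $-\mathcal L^{-1}$ preserves positive definiteness. Player $i$ minimizes
$$J_i=\mathbb E\int_0^\infty \Big(x^\top Q_ix+\sum_j u_j^\top R_{ij}u_j\Big)dt .$$
The upper triangular entries of $(Q_i,R_{i1},\dots,R_{iN})$ form a vector $\theta_i\in\mathbb R^p$, where
$$p=\bar n+\sum_j m_j(m_j+1)/2>nm_i .$$
It is *admissible* if $Q_i\succ0$, $R_{ii}\succ0$ and all $R_{ij}\succeq0$. We write $\theta=(\theta_1,\dots,\theta_N)$. An integer vector is *primitive* if its entries have no common divisor.

**Definition 1.** A mean-square stabilizing $K$ is an *equilibrium* if no player can lower its cost, for any initial state, by a unilateral change of gain that preserves stability. It is *$\beta$-bounded* if $A,B,C,D,K$ and $\mathcal L^{-1}$ have norm at most $\beta$.

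For a candidate $z=(Q',R_1',\dots,R_N')\in\mathbb R^p$, define
$$P(z)=-\mathcal L^{-1}\Big(Q'+\sum_jK_j^\top R_j'K_j\Big),\qquad M_iz=R_i'K_i-B_i^\top P(z)-D_i^\top P(z)G. \tag{1}$$
The linear map $M_i:\mathbb R^p\to\mathbb R^{m_i\times n}$ depends only on the plant and on $K$.

**Lemma 1** ([5, Lemmas 2 and 3]). *For admissible $\theta$, a stabilizing $K$ is an equilibrium if and only if $M_i\theta_i=0$ for all $i\in\mathcal I$.*

Persistently exciting trajectories determine $K$ [5, Lemma 1], so we regard $K$ as the observation. Over the reals, $\dim\ker M_i\ge p-nm_i$, and a cross weight $R_{ij}$ is never identified. Indeed, one may add a small $\Delta\succeq0$ to $R_{ij}$ and subtract $K_j^\top\Delta K_j$ from $Q_i$.

**Problem 1.** Let $\theta$ be admissible with integer entries. Given the plant and one equilibrium, decide whether each $\theta_i$ is determined up to scale, compute it, and find the accuracy of the data that this requires.

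## 3 Identification from a Single Equilibrium

The approach has four steps. First, we parametrize plants together with their equilibria by closed-loop data. Second, we use this parametrization to analyze lattice reduction. Third, we determine the accuracy threshold. Finally, we treat rational plants, about which statements for almost every plant say nothing.

### 3.1 Closed-Loop Parametrization

Fix $C$, $D$ and an admissible $\theta$. The variables $\xi=(F,K)\in\mathbb R^d$, with $d=n^2+nm$, determine $G$, $\mathcal L$ and $P_j:=P(\theta_j)$. Define $\Phi_\theta(\xi)=(A,B)\in\mathbb R^d$ by
$$B_j^\top=(R_{jj}K_j-D_j^\top P_jG)P_j^{-1},\qquad A=F+BK .$$

**Lemma 2.** *If the closed loop is stable, then*
$$\lambda_{\min}(P_j)\ge\lambda_{\min}(Q_j)/(2\|F\|). \tag{2}$$
*A stabilizing $K$ is an equilibrium if and only if $(A,B)=\Phi_\theta(A-BK,K)$. In that case, with $P=P_i$ and $P'=P(z)$,*
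$$M_iz=R_i'K_i-R_{ii}K_iP^{-1}P'+D_i^\top\big(PGP^{-1}P'-P'G\big). \tag{3}$$

**Proof.** Stability gives $P_j\succ0$. For a unit eigenvector $x$ belonging to $\lambda_{\min}(P_j)$,
$$\lambda_{\min}(Q_j)\le-x^\top\mathcal L(P_j)x\le2\lambda_{\min}(P_j)\|F\| .$$
The rest follows by solving $M_j\theta_j=0$ for $B_j$ and substituting into (1). ∎

Thus one rational map covers all equilibria of all plants. In Sections 3.1–3.3, $M_i(\xi)$ denotes the map (3). Put $\ell=\det\mathcal L$ and $\widehat M_i=\ell\det(\ell P)\,M_i$.

**Lemma 3.** *The entries of $\widehat M_iz$ are polynomials in $\xi$ of degree at most $(n+m)^{O(1)}$. If $z\notin\mathbb R\theta_i$, they are not all zero. If moreover $z$ and $\theta_i$ are integer vectors, some coefficient is a nonzero integer, whatever $C$ and $D$ are.*

**Proof.** By Cramer's rule, $\widehat P=\ell P$ and $\widehat P'=\ell P'$ are polynomials in $(\xi,C,D,\theta_i,z)$ with integer coefficients. Their degree in $F$ is at most $\bar n-1$, and that of $\ell$ is $\bar n$. We have
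$$\widehat M_iz=\ell\big(\det(\widehat P)R_i'K_i-R_{ii}K_i\operatorname{adj}(\widehat P)\widehat P'\big)+D_i^\top\big(\widehat PG\operatorname{adj}(\widehat P)\widehat P'-\det(\widehat P)\widehat P'G\big).$$
The second term has degree less than $\bar n+n(\bar n-1)$ in $F$. Hence the homogeneous part of that degree in $F$ is the polynomial obtained for $C=D=0$. It suffices to show that this polynomial is nonzero.

Let $C=D=0$ and $F=-I/2$, so that $\mathcal L=-\mathrm{id}$. Suppose that (3) vanishes for all $K$. Its linear term in $K$ gives $R_{ii}^{-1}R_i'K_i=K_iQ_i^{-1}Q'$ for all $K_i$. Therefore $(Q',R_i')=\lambda(Q_i,R_{ii})$ for a scalar $\lambda$. After subtracting $\lambda\theta_i$ from $z$, the cubic term gives
$$K_iQ_i^{-1}\sum_{j\ne i}K_j^\top R_j'K_j=0\qquad\text{for all }K .$$
So all remaining $R_j'$ vanish, and $z\in\mathbb R\theta_i$. ∎

### 3.2 Recovery by Lattice Reduction

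We use two known results. The LLL algorithm [14] computes, in polynomial time, a basis of an integer lattice of rank $p$ whose first vector is at most $2^{p/2}$ times as long as a shortest nonzero vector. The inequality of Brudnyi and Ganzburg [15] states that, for a nonzero polynomial $f$ of degree at most $k$ and a convex body $V\subset\mathbb R^d$,
$$\operatorname{vol}\{\xi\in V:|f(\xi)|\le\gamma\}\le4d\,\big(\gamma/\textstyle\sup_V|f|\big)^{1/k}\operatorname{vol}V. \tag{4}$$

The algorithm has three steps for each player.

1. Compute a matrix $\widetilde M_i$ from (1), using the approximate data.
2. Round the entries of $\rho\widetilde M_i$ to obtain an integer matrix $Z$. The large integer $\rho$ is specified in the proof below.
3. Apply LLL to $\{(z,Zz):z\in\mathbb Z^p\}$. Return the component $z$ of the first basis vector, with the sign that makes $Q'_{11}$ positive.

**Theorem 1.** *Fix any dimensions and any $C,D$.*

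*(a) For Lebesgue-almost every $(A,B)$, the following holds for every admissible rational $\theta$, every equilibrium $K$ and every $i$:*
$$\ker M_i\cap\mathbb Q^p=\mathbb Q\,\theta_i .$$

*(b) Let $H\ge2$ and $0<\delta<1$, and let $(A,B)$ be random with density at most $H^d$. There are $\rho$ and $\varepsilon$ such that $\log(1/\varepsilon)$ and the running time are polynomial in $n+m$, $\log H$ and $\log(1/\delta)$, and the following event has probability at least $1-\delta$. For every admissible integer $\theta$ with entries of modulus at most $H$, and every $H$-bounded equilibrium $K$, the algorithm returns $\theta_i/\gcd(\theta_i)$ for each $i$ from any $\varepsilon$-accurate approximation of the plant and of $K$.*

The density condition holds, for example, if the entries of any nominal $(A,B)$ are perturbed independently and uniformly on intervals of length $1/H$. The costs may be chosen after the plant.

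**Proof.** (a) Fix rational $\theta$ and $z\notin\mathbb R\theta_i$. By Lemma 3, the stable $\xi$ with $M_i(\xi)z=0$ form a null set. Its image under the smooth map $\Phi_\theta$ is null. By Lemma 2, the countable union of these images contains all exceptional $(A,B)$.

(b) Put $s=n+m$. Call a number *moderate* if it is at most $2^{(s+\log H)^{O(1)}}$, with an absolute constant in the exponent. A product of polynomially many moderate numbers is moderate.

Since $\det Q_j\ge1$, we have $\lambda_{\min}(Q_j)\ge(nH)^{1-n}$. By (2), both $\|P_j\|$ and $\|P_j^{-1}\|$ are moderate at every $H$-bounded equilibrium. The map $\Phi_\theta$ is built from sums, products and the inverses of $\mathcal L$ and $P_j$. Hence its Jacobian determinant is moderate at these points. So is the factor $|\ell\det(\ell P)|$. All these points $\xi$ lie in a cube $V\supset[-1,1]^d$ of moderate side.

Put $H_1=3\cdot2^ps^3H$, which is moderate. Fix $\theta$, $i$ and an integer $z\notin\mathbb R\theta_i$ with $\|z\|\le H_1$. By Lemma 3, some entry $f$ of $\widehat M_iz$ has degree at most $k=s^{O(1)}$ and a coefficient of modulus at least $1$. Bernstein's ellipse inequality in each variable, followed by Cauchy's estimate, gives $\sup_V|f|\ge3^{-kd}$.

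Now apply (4), the Jacobian bound and the density bound. The probability that some $H$-bounded equilibrium satisfies $\|M_iz\|\le\gamma$ is at most a moderate multiple of $\gamma^{1/k}$. The number of triples $(\theta,i,z)$ is moderate. Hence there is a moderate $\Gamma$ such that, for $\gamma=(\delta/\Gamma)^k$ and with probability at least $1-\delta$,
$$\|M_iz\|>\gamma\quad\text{for all these triples and all $H$-bounded equilibria.} \tag{5}$$

Let $\rho=\lceil3s^2H_1/\gamma\rceil$. The map (1) has a moderate Lipschitz constant within an inverse-moderate distance of an $H$-bounded point. So an accuracy $\varepsilon$ with $1/(\rho\varepsilon)$ moderate ensures $\|Z-\rho M_i\|\le2s^2$. The lattice vector $(\theta_i,Z\theta_i)$ then has length at most $3s^3H$. The vector $(z,Zz)$ found by LLL therefore has length at most $H_1$, and
$$\|M_iz\|\le(1+2s^2)H_1/\rho\le\gamma .$$
By (5), $z\in\mathbb R\theta_i$. Since $z$ belongs to a basis of $\mathbb Z^p$, it is primitive. All numbers involved have polynomial bit length. ∎

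### 3.3 Accuracy Threshold

Fix a player $i$ and put $\nu=nm_i$. The weights of this player carry about $p\log H$ bits, and its gain, known to accuracy $\varepsilon$, carries about $\nu\log(1/\varepsilon)$ bits. We show that identification becomes possible as soon as these two numbers match.

**Assumption 1.** We have $m_j\le n$ for all $j$, and either $2m_i\le n$ or $n=1$.

In this subsection $\xi=(F,K,C,D)$, and $\Phi_\theta$ acts as the identity on $(C,D)$. The main step shows that $M_i$ retains a proportional share of every subspace of costs. Rank conditions of this type are known to govern Diophantine exponents of matrix families [16].

**Lemma 4.** *Let Assumption 1 hold, and let $\theta_i$ be real and admissible. For every subspace $W\subset\mathbb R^p/\mathbb R\theta_i$ of dimension $w$, there is $\xi$ with*
$$\operatorname{rank}M_i(\xi)|_W\ge w\nu/(p-1).$$

**Proof.** For $n=1$ we have $\nu=1$, and Lemma 3 applies. Let $2m_i\le n$. Choose state coordinates with $Q_i=I$, and use $G$ as a free variable in place of $C$. Identify the quotient with $V_0\oplus\bigoplus_j\mathbb S^{m_j}$. Here $V_0$ consists of the traceless matrices $Q'$ and has dimension $a=\bar n-1$.

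*Step 1: separation of the blocks.* Put $K_j=t^{c_j}\bar K_j$, with distinct positive integers $c_j$ and $c_i=1$. Define
$$\Psi(Q')=D_i^\top(PGP^{-1}P'-P'G),\qquad P=-\mathcal L^{-1}I,\quad P'=-\mathcal L^{-1}Q' .$$
Then $\Psi(I)=0$. Let $\Sigma_t$ multiply $V_0$ by $1$, the block $\mathbb S^{m_i}$ by $t$, and each other block by $t^{2c_j}$. By (3), as $t\to0$ the map $M_i\Sigma_t^{-1}$ converges to
$$M^0z=\Psi(Q')+R_i'\bar K_i+\sum_{j\neq i}\Psi(\bar K_j^\top R_j'\bar K_j).$$
The subspaces $\Sigma_tW$ converge to a $\Sigma_t$-invariant subspace. Since the exponents are distinct, this limit is a direct sum $W_0\oplus\bigoplus_jW_j$ of subspaces of the blocks. Denote their dimensions by $w_0$ and $w_j$. Rank is lower semicontinuous, so it suffices to bound the rank of $M^0$ on this sum.

*Step 2: $\Psi$ can be made surjective.* Take $D_i=[I\;0]^\top$ and $F=-(I+G^\top G)/2$, so that $P=I$. With block sizes $m_i$, $m_i$, $n-2m_i$, let
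$$G^\top=\begin{bmatrix}E&2I&0\\ I&0&0\\0&0&0\end{bmatrix},$$
where $E$ is diagonal with distinct positive entries. A matrix $[Y_1\;Y_2\;Y_3]$ is orthogonal to the range of $\Psi$ exactly when
$$\begin{bmatrix}EY_1-Y_1E-Y_2&EY_2-2Y_1&EY_3\\Y_1&Y_2&Y_3\\0&0&0\end{bmatrix}$$
is skew-symmetric. In that case $Y_3=0$ and $Y_2$ is skew. The first diagonal block shows that $Y_1$ is symmetric, and the off-diagonal blocks give $Y_1=EY_2$. Hence $EY_2+Y_2E=0$, so $Y_2=Y_1=0$. Thus $\Psi$ maps $V_0$ onto $\mathbb R^{m_i\times n}$. In particular, $\nu\le a$.

*Step 3: averaging.* Let a compact group act orthogonally and irreducibly on $V$, and let $S,S'\subset V$ be subspaces. By Schur's lemma, the average over $g$ of the orthogonal projector onto $gS$ is $(\dim S/\dim V)I$. The dimension of an intersection is at most the trace of the product of the projectors. So some $g$ satisfies
$$\dim(gS\cap S')\le\dim S\,\dim S'/\dim V .$$
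Consequently, suppose that $\phi:V\to\mathbb R^\nu$ is onto and $U\subset\mathbb R^\nu$ is a subspace. Taking $S'=\phi^{-1}(U)$, we find $g$ with
$$\operatorname{codim}\big(U+\phi(gS)\big)\le(1-\dim S/\dim V)\operatorname{codim}U. \tag{6}$$

We add the images of the blocks one at a time, with all $\bar K_j$ of full row rank.

- An orthogonal change of state coordinates in $(F,G,D_i)$ rotates the argument of $\Psi$ and transforms its values invertibly. The group $O(n)$ is irreducible on $V_0$. By (6), we can arrange $\operatorname{codim}\Psi(W_0)\le\nu(1-w_0/a)$.
- Changing $D_i$ multiplies $\Psi$ from the left by any element of $O(m_i)$. Changing $\bar K_i$ multiplies $W_i\bar K_i$ from the right by any element of $O(n)$. The product group is irreducible on $\mathbb R^{m_i\times n}$. So adding $W_i\bar K_i$ multiplies the codimension by at most $1-w_i/\nu\le1-w_i/a$.
- Let $j\ne i$. If $W_j=\mathbb S^n$, its image is everything and the proof is complete. Otherwise choose $\bar K_j$ with $I\notin\bar K_j^\top W_j\bar K_j$. This space then has dimension $w_j$ in $\mathbb S^n/\mathbb RI\cong V_0$. Rotating $\bar K_j$ from the right and applying (6) gives a factor $1-w_j/a$.

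The final codimension, divided by $\nu$, is at most
$$\Big(1-\frac{w_0}a\Big)\prod_j\Big(1-\frac{w_j}a\Big)\le\frac{a-w_0}{a+\sum_jw_j}=1-\frac{w}{a+\sum_jw_j}\le1-\frac w{p-1}.\qquad∎$$

**Lemma 5** (Kleinbock and Margulis [17, Theorem 5.2]). *Let $\mathcal B$ be a ball and $\Lambda$ a lattice. Let $h(\xi)$ be injective linear maps on the span of $\Lambda$ that depend polynomially on $\xi$. Suppose that $\sup_{\mathcal B}\operatorname{covol}(h(\xi)\Delta)\ge1$ for every nonzero sublattice $\Delta$. Then $h(\xi)\Lambda$ has a nonzero vector shorter than $t$ on at most a fraction $\kappa t^\alpha$ of $\mathcal B$. The constants $\kappa,\alpha>0$ depend only on the dimensions and the degree.*

This is the cited theorem applied to $(h^\top h)^{1/2}$. Its regularity hypothesis follows from (4), because the squared covolumes are polynomials.

Fix $\beta$, and fix a closed ball $\mathcal C\subset\mathbb R^{Np}$ of positive radius in which all weight matrices are positive definite. We consider integer costs $\theta\in H\mathcal C$.

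**Definition 2.** Let $K$ be an equilibrium for $\theta$. An *$\varepsilon$-rival* is an admissible $z\in\mathbb Z^p\setminus\mathbb R\theta_i$ with $\|z\|\le2\|\theta_i\|$ and the following property. For some plant and gain within distance $\varepsilon$ of the true ones, that gain is an equilibrium after $\theta_i$ is replaced by $z$.

No method can exclude an $\varepsilon$-rival from data of accuracy $\varepsilon$. If there is no $\varepsilon$-rival, data of accuracy $\varepsilon/2$ determine $\theta_i$ up to scale among integer costs of norm at most $2\|\theta_i\|$.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Let $\theta$ be uniformly distributed on $H\mathcal C\cap\mathbb Z^{Np}$, and let the plant $(A,B,C,D)$ be independent of $\theta$ with a fixed bounded density. For every $\delta>0$ there is $c>0$ such that, for all large $H$ and with probability at least $1-\delta$, no $\beta$-bounded equilibrium has an $\varepsilon$-rival for*
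$$\varepsilon=c\,H^{-p/(nm_i)} .$$

*(b) There is $c'$ such that, for all large $H$, every plant, and every integer $\theta\in H\mathcal C$ with primitive $\theta_i$, every $\beta$-bounded equilibrium has an $\varepsilon$-rival for*
$$\varepsilon=c'H^{-p/(nm_i)} .$$

**Proof.** The constants implied by $\lesssim$ depend only on the dimensions, $\mathcal C$, $\beta$ and the density bound. Let $\Lambda$ be the orthogonal projection of $\mathbb Z^p$ onto $\theta_i^\perp$. It is a lattice of rank $p-1$.

(a) *Step 1: $\Lambda$ rarely has short vectors.* Let $0<\eta<1$ and $r=\eta H^{-1/(p-1)}$. Write $\theta_i=(q,\vartheta_2,\dots,\vartheta_p)$. The diagonal entry $q$ of $Q_i$ satisfies $H\lesssim q\lesssim H$.

Suppose that $\Lambda$ has a nonzero vector shorter than $r$. It is the projection of an integer vector $z$, and we may assume $0\le z_1<q$. Then $|z_k-z_1\vartheta_k/q|\lesssim r$ for all $k\ge2$. These differences are multiples of $1/q'$, where $q'=q/\gcd(q,z_1)$, and they are not all zero. Hence $1/q'\lesssim r$.

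For fixed $(q,z_1)$, each $\vartheta_k$ therefore has $\lesssim H(r+1/q')\lesssim Hr$ possible values. The number of such $\theta_i$ is $\lesssim H^2(Hr)^{p-1}=\eta^{p-1}H^p$, so they have probability $\lesssim\eta^{p-1}$.

Fix any other $\theta$. By Minkowski's theorem, each sublattice $\Delta\subset\Lambda$ of rank $w$ satisfies $\operatorname{covol}\Delta\gtrsim r^w$.

*Step 2: a rival gives a short vector.* The maps $\Phi_\theta$ and $M_i$ do not change when $\theta$ is scaled. Form $\widehat M_i$ with $\theta/H\in\mathcal C$. All $\xi$ that belong to $\beta$-bounded equilibria lie in a fixed ball $\mathcal B$. At these points, by (2), the Jacobian of $\Phi_\theta$ and the factor $\ell\det(\ell P)$ are bounded.

For small $\varepsilon$, Lemma 1 and the Lipschitz continuity of (1) show that a rival $z$ satisfies $\|M_iz\|\lesssim\varepsilon H$. For $0<t<1$, define on $\theta_i^\perp$
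$$h(\xi)v=\frac tH\big(v,\ \varepsilon^{-1}\widehat M_i(\xi)v\big).$$
Since $M_i\theta_i=0$, the projection of a rival gives a nonzero vector of $h(\xi)\Lambda$ of length $\lesssim t$.

*Step 3: covolumes.* Let $\Delta$ have rank $w$ and span $W$, and put $k=\lceil w\nu/(p-1)\rceil\le w$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\widehat M_i(\xi)|_W$. Then
$$\operatorname{covol}(h(\xi)\Delta)\ge\operatorname{covol}(\Delta)\,(t/H)^w\,\varepsilon^{-k}\,\sigma_1\cdots\sigma_k .$$
By Lemma 4, some $k\times k$ minor of $\widehat M_i|_W$ is a nonzero polynomial in $\xi$. So $\sup_{\mathcal B}\sigma_1\cdots\sigma_k>0$. This supremum is continuous in the pair $(\theta/H,W)$, and the real pairs with $W\subset\theta_i^\perp$ form a compact set. The supremum is thus bounded below uniformly. For $\varepsilon\le1$ we obtain
$$\sup_{\mathcal B}\operatorname{covol}(h(\xi)\Delta)\gtrsim(\eta t)^w\,(H^p\varepsilon^\nu)^{-w/(p-1)}=(\eta t)^w c^{-w\nu/(p-1)} .$$
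Given $\eta$ and $t$, a small $c$ makes the left side at least $1$ for all $\Delta$. By Lemma 5 and Step 2, the $\xi$ that admit a rival have measure $\lesssim t^\alpha$. The same bound holds for their image under $\Phi_\theta$. The total failure probability is $\lesssim\eta^{p-1}+t^\alpha$, which is below $\delta$ for small $\eta$ and $t$.

(b) Since $\theta_i$ is primitive, $\Lambda$ has covolume $1/\|\theta_i\|\lesssim1/H$. Fix a small $c_0>0$. The map $M_i$ is bounded and has rank at most $\nu$. For $\varepsilon\le1$, the symmetric convex set
$$\{v\in\theta_i^\perp:\ \|v\|\le c_0H,\ \|M_iv\|\le c_0\varepsilon H\}$$
therefore has volume $\gtrsim(c_0H)^{p-1}\varepsilon^\nu=c_0^{p-1}c'^{\,\nu}/H$. For large $c'$, Minkowski's theorem gives a nonzero $v\in\Lambda$ in this set.

Choose $|\tau|\le1/2$ so that $z=(1+\tau)\theta_i+v$ is an integer vector. For small $c_0$, we have $\|z\|\le2\|\theta_i\|$, and the blocks of $z/H$ are uniformly positive definite. The argument for (2) gives $\|P(z)^{-1}\|\lesssim1/H$. Put
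$$\widetilde B_i^\top=B_i^\top+(M_iz)P(z)^{-1},\qquad \widetilde A=A+(\widetilde B_i-B_i)K_i .$$
The plant moves by $\lesssim c_0\varepsilon$, hence by at most $\varepsilon$ if $c_0$ is small. The closed loop and the other players' conditions are unchanged, and $z$ now satisfies the condition of player $i$ exactly. By Lemma 1, $z$ is an $\varepsilon$-rival. ∎

**Remark 1.** Theorem 2 concerns the information in the data. We do not claim that the algorithm of Theorem 1 attains this threshold. Control-dependent noise is used in Step 2 of Lemma 4. Without it, $P'\mapsto B_i^\top P'$ is not surjective for $m_i\ge2$.

### 3.4 Rational Plants

A rational plant can have an ambiguity that no equilibrium reveals. For $\Pi\in\mathbb S^n$, put
$$\mathcal D(\Pi)=\begin{bmatrix}A^\top\Pi+\Pi A+C^\top\Pi C&\Pi B+C^\top\Pi D\\ B^\top\Pi+D^\top\Pi C&D^\top\Pi D\end{bmatrix}.$$
Identify a cost vector with the matrix $\operatorname{diag}(Q',R_1',\dots,R_N')$. A cost of the form $\mathcal D(\Pi)$ is a *shaping term*, as in [18]. By Itô's formula, it contributes the same constant $-x_0^\top\Pi x_0$ under every stabilizing gain.

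The idea of this subsection is that a rational cost consistent with $K$ is also consistent with every Galois conjugate of $K$. We therefore allow complex data, consisting of a plant and costs. A *solution* is a complex tuple $(K,P_1,\dots,P_N)$, with symmetric $P_j$, such that for all $j$
$$\mathcal L(P_j)+Q_j+\sum_kK_k^\top R_{jk}K_k=0,\qquad R_{jj}K_j=B_j^\top P_j+D_j^\top P_jG. \tag{7}$$
It is *nondegenerate* if the Jacobian of (7) in $(K,P)$ is invertible. Every equilibrium gives a solution.

**Lemma 6.** *Let $m_j\le n$ for all $j$. There is a nonempty Zariski-open set $Y$ of data, defined over $\mathbb Q$, over which the solutions form a finite unramified cover with $\mathcal L$ invertible. For each fixed plant that occurs in $Y$, the restriction of this cover to that plant is irreducible.*

**Proof.** Consider data with invertible $R_{jj}$, together with a solution, and use $G$ in place of $C$. Then (7) expresses first $K$ and then the $Q_j$ as regular functions of $(A,B,G,D,R,P)$. So these pairs form an irreducible variety $X$ whose dimension is that of the data space. The solution $(K,P)=0$, for $Q_j=0$, $A=-I$ and $C=D=0$, is nondegenerate. Hence $X$ is a finite unramified cover over a nonempty Zariski-open set.

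At some point of $X$, the operator $\mathcal L$ is invertible and all $M_j$ are surjective. To see this, take $C=D=0$, $F=-I$, $R_{jj}=I$, $B_j=[I\;0]^\top$, $K_j=[E_j\;0]$ and $P_j=\operatorname{diag}(E_j,0)$, with $E_j$ diagonal with distinct entries. The map $(R',P')\mapsto R'K_j-B_j^\top P'$ is then onto. The points of $X$ without these properties form a subvariety of smaller dimension, and we remove the closure of its image.

For a fixed plant, the cover is now an open subset of the vector bundle with fiber $\prod_j\ker M_j$ over an open set of gains. It is therefore irreducible. ∎

**Lemma 7.** *The set $Y$ can be chosen so that the following holds for all data in $Y$. If $M_iz=0$ at every solution, then $z\in\mathbb C\theta_i+\operatorname{im}\mathcal D$. If $m\ge n$, then $z\in\mathbb C\theta_i$.*

**Proof.** Extend $M_i$ to all symmetric matrices $z$ of order $n+m$. With $U=[I\;\;{-K^\top}]^\top$ and $P'=-\mathcal L^{-1}(U^\top zU)$, let $-M_iz$ be the block row of $(z+\mathcal D(P'))U$ that belongs to player $i$. This agrees with (1), and it vanishes on $\operatorname{im}\mathcal D$.

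If $m<n$, let $z$ range over all symmetric matrices. If $m\ge n$, let it range over block diagonal ones. It suffices to find one data point and finitely many nondegenerate solutions, with $\mathcal L$ invertible, whose conditions cut out exactly the claimed space. Indeed, these solutions persist for nearby data. The rank of their conditions cannot drop, and the claimed space keeps its dimension. The assertion then holds on a Euclidean open set. Being a rank condition on the cover, it holds on a Zariski-open set defined over $\mathbb Q$.

*The data point.* Take $C=D=0$, $Q_j=0$, $R_{jj}=I$ and $R_{jk}=0$ for $k\neq j$. Let $A=\operatorname{diag}(\lambda_a)$ with distinct $\lambda_a>0$, and let $B$ be real and generic. Write $b_{ja}=B_j^\top e_a$.

For a player $j$ and a set $\Omega$ of modes, let
$$X_\Omega=\Big(\frac{b_{ja}^\top b_{jc}}{\lambda_a+\lambda_c}\Big)_{a,c\in\Omega}\succ0 .$$
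Let $P_j$ be $X_\Omega^{-1}$ padded with zeros, let $K_j=B_j^\top P_j$, and set all other gains and value matrices to zero. This is the classical Riccati solution that reflects the eigenvalues in $\Omega$ [19]. It satisfies $P_jF=-AP_j$, and $\mathcal L$ is invertible. After eliminating $K$, the Jacobian of (7) is block triangular with diagonal blocks $\mathcal L$, so the solution is nondegenerate.

Suppose that $M_iz=0$ at these solutions. Subtract the element $\mathcal D(\Pi)$ that removes the state block of $z$, and write the result as $\left[\begin{smallmatrix}0&S\\S^\top&T\end{smallmatrix}\right]$. If $m\ge n$, then $S=-\Pi B$ and $T$ is block diagonal. The solution $K=0$ gives $S_i=0$. The remaining conditions read
$$\mathcal L(P')=SK+K^\top S^\top-K^\top TK,\qquad B_i^\top P'=\sum_kT_{ik}K_k. \tag{8}$$

*Step 1: $S=0$.* Let $j\ne i$ and $\Omega=\{a\}$. Then $K_j$ is a nonzero multiple of $b_{ja}e_a^\top$, and $F^\top e_a=-\lambda_ae_a$. The matrices $e_av^\top+ve_a^\top$ form an $\mathcal L$-invariant space that contains the right side of the first equation in (8). So $P'$ has this form.

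Since $b_{ia}\ne0$, the second equation forces $v\parallel e_a$. The first then gives $S_jb_{ja}\parallel e_a$. Hence $S_jB_j^\top$ is a diagonal matrix $\Delta$.

If $m_j<n$, then $\Delta$ annihilates a vector of $\ker B_j^\top$ without zero entries. If $m_j=n$, then $\Delta(B_jB_j^\top)^{-1}B_i=-\Pi B_i=S_i=0$, and $(B_jB_j^\top)^{-1}B_i$ has no zero row. In both cases $\Delta=0$, so $S_j=0$.

*Step 2: the blocks $T_{jj}$ and $T_{ij}$.* Let $j$ be any player, and put $X'_{ac}=b_{ja}^\top T_{jj}b_{jc}/(\lambda_a+\lambda_c)$. The identity $P_jF=-AP_j$ shows that $P'=P_jX'P_j$ solves the first equation in (8). The second becomes
$$B_{i,\Omega}^\top X_\Omega^{-1}X'_\Omega=T_{ij}B_{j,\Omega}^\top ,$$
where the subscript $\Omega$ selects modes. Singletons give $T_{ij}b_{ja}=h_ab_{ia}$, with $h_a=X'_{aa}/X_{aa}$. For $\Omega=\{a,c\}$ it follows that
$$B_{i,\Omega}^\top X_\Omega^{-1}\big(X'_\Omega-X_\Omega\operatorname{diag}(h_a,h_c)\big)=0 .$$
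The matrix in parentheses has zero diagonal. Both columns of $B_{i,\Omega}^\top X_\Omega^{-1}$ are nonzero for generic $B$, as one sees by taking all rows of $B$ equal. So the matrix in parentheses vanishes.

Since $X_{ac}\ne0$, all $h_a$ have a common value $h$, and $X'=hX$. Therefore $T_{jj}=hI$ and $T_{ij}B_j^\top=hB_i^\top$.

For $j\ne i$ we must have $h=0$. If $m\ge n$, this is because $T_{ij}=0$. If $m<n$, it is because $\ker B_j^\top\not\subset\ker B_i^\top$. Thus $T_{jj}=0$ and $T_{ij}=0$ for all $j\neq i$. After subtracting a multiple of $\theta_i$, also $T_{ii}=0$.

If $m\ge n$, then $\Pi B=0$ implies $\Pi=0$, and the proof is complete.

*Step 3: the blocks $T_{jk}$ with $i,j,k$ distinct, for $m<n$.* First let the columns of the $B_j$, $j\ne i$, be distinct coordinate vectors, and let $B_i$ have no zero row. Take a mode $a$ driven by player $j$ and a mode $c$ driven by player $k$. Then $P_j=2\lambda_ae_ae_a^\top$ and $P_k=2\lambda_ce_ce_c^\top$, with the other value matrices zero, give a solution. It is nondegenerate as before, because $P_jB_k=0$ and $P_kB_j=0$.

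With the blocks already treated set to zero, (8) makes $P'$ a nonzero multiple of $e_ae_c^\top+e_ce_a^\top$ times the corresponding entry of $T_{jk}$. The condition $B_i^\top P'=0$ forces that entry to vanish. So these solutions impose conditions of full rank on $T_{jk}$.

Under a small change of $B$, the solutions persist with the same two active players, and the rank remains full. We may therefore choose $B$ so that Steps 1–3 all apply. ∎

**Theorem 3.** *Let $m_j\le n$ for all $j$, and fix a rational plant outside a proper algebraic subset that depends only on the dimensions. Among the admissible integer $\theta$ with entries of modulus at most $H$, all but a fraction $O(H^{-1/2}\log H)$ have the following property. For every equilibrium $K$ and every $i$, each admissible rational $z\in\ker M_i$ has the form*
$$z=\lambda\theta_i+\text{a shaping term},\qquad\lambda>0 .$$
*If $m\ge n$, the shaping term is zero.*

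**Proof.** Take a rational plant that occurs in $Y$. By Lemma 6, its solutions form an irreducible cover, defined over $\mathbb Q$, of an open subset of the space of costs. We apply Hilbert's irreducibility theorem with Cohen's bound [20, Sections 3.3 and 3.4]. For all but $O(H^{Np-1/2}\log H)$ integer $\theta$ of size at most $H$, the data lie in $Y$ and the solutions form a single orbit of $\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$. The number of admissible $\theta$ has order $H^{Np}$.

Let $K$ be an equilibrium for such a $\theta$, and let $z\in\ker M_i$ be rational. The entries of $M_iz$ are rational functions of $K$ with rational coefficients. They therefore vanish at every conjugate of $K$, that is, at every solution. Lemma 7 gives $z=\lambda\theta_i+\mathcal D(\Pi)$, with $\Pi=0$ if $m\geq n$. Taking real parts, we may assume that $\lambda$ and $\Pi$ are real.

Then $P(z)=\lambda P_i-\Pi$, and hence
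$$R_i'+D_i^\top P(z)D_i=\lambda\,(R_{ii}+D_i^\top P_iD_i).$$
Both the left side and the matrix in parentheses are positive definite, so $\lambda>0$. ∎

**Remark 2.** The competing cost $z$ may have arbitrarily large numerators and denominators. It ranks all stabilizing gains exactly as the true cost does. Hence it predicts the correct best response to every change of the other players' gains. If the plant is open-loop mean-square stable, the implicit function theorem at $Q_j=0$ shows that an open cone of admissible costs has an equilibrium. The theorem then covers a positive proportion of all integer costs with an actual observation.

## 4 Numerical Example

The simulation in [5] uses the two-player system
$$dx=(x+u_1+u_2)\,dt+(0.2x+0.3u_1+0.2u_2)\,d\omega ,$$
reports the equilibrium $K=(1.3515,\,1.2080)$, and displays a two-dimensional cone of consistent weights for each player. We use only the plant and these two printed numbers.

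They give $F=-1.5595$ and $G=-0.44705$. The conditions $M_i\theta_i=0$ become
$$Q_1-2.7297\,R_{11}+1.4593\,R_{12}=0,\qquad Q_2+1.8266\,R_{21}-2.4133\,R_{22}=0 .$$
Allowing for the rounding of $K$, each coefficient is correct to within $5\cdot10^{-4}$. An integer cost with entries at most $9$ that is consistent with the exact gain must therefore leave a residual below $0.01$.

Comparing the fractional parts of the first nine multiples of the coefficients shows that only the multiples of
$$(Q_1,R_{11},R_{12})=(4,2,1),\qquad(Q_2,R_{21},R_{22})=(3,1,2)$$
do so. Every other admissible candidate in this range leaves a residual above $0.02$. These two vectors are exactly twice the weights that generated the data in [5], including the cross weights. The example is consistent with the scale in Theorem 2, whose exponent here is $p/(nm_i)=3$.

## 5 Conclusion

One equilibrium of a stochastic LQ game generically determines rational weights up to scale, although it leaves a cone of real weights. For randomly perturbed plants and bounded equilibria, integer weights can be recovered in polynomial time. Under Assumption 1, the accuracy needed for typical weights of size $H$ has the exact order $H^{-p/(nm_i)}$. For generic rational plants with at most $n$ inputs per player, only scale and shaping remain undetermined for almost all integer costs.

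The results need commensurable weights, and the required accuracy is demanding when a player has few inputs relative to the number of states. The threshold outside Assumption 1, the threshold for a fixed rational plant, and a polynomial-time algorithm that attains the threshold remain open.
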